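# The Worst-Case Overhead of Group Pliable Index Coding with $n$ Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $g$-group complete-$\{s\}$ PICOD($t$) problem, every collection of $s$ out of $m$ message groups is held by a receiver. This paper determines how far the known scheme can be improved when only $n$ of these receivers are present. For all $m,s,g,t$, and all $n$ above a constant multiple of $m-s$, the worst-case overhead (the optimal rate minus $t$) is found up to absolute constant factors. The converse covers non-linear codes. As a consequence, PICOD($t$) with side-information sets of equal size has worst-case rate $t+\Theta(\sqrt{t\log(n/t)}+\log n)$ once $n/t$ exceeds a constant. When $t$ is at distance $\delta\ge 32s$ from the nearest multiple of $m-s$, the least number of receivers that force the exact rate $s+t$ is $\delta\,(\Theta(m/\delta))^s$. Lastly, an example with $O(n)$ receivers is given in which broadcast codes need overhead $\Omega(\sqrt n)$ although overhead one is achievable.

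## I. Introduction

In index coding [1], a server uses one noiseless broadcast to serve receivers that already hold some of its messages. In the pliable version, PICOD($t$) [2], any $t$ new messages satisfy a receiver. The rate is then at least $t$. We call the excess over $t$ the *overhead*.

General code constructions for $n$ receivers bound the order of the rate. Song and Fragouli [3] achieve $O(t\log n+\log^2 n)$, and Krishnan et al. [4] obtain further bounds from conflict-free colorings. For side-information sets of equal size, Brahma and Fragouli [2] achieve $O(\min\{t\log n,\ t+\log^2n\})$. These results do not determine the order of the overhead.

Tight converses are mostly known for highly structured problems. Ong et al. [5] treat $t=1$ through the pattern of absent receivers. Liu and Tuninetti [6] solve the complete-$\{s\}$ problem, in which every set of $s$ messages is held by a receiver. Eghbal et al. [7] replace the messages by $m$ groups of $g$ messages and give a scheme of rate
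$$\min\Big\{s+t,\ \Big\lceil\frac{t}{m-s}\Big\rceil(m-s)\Big\}.\tag{1}$$
They prove it optimal for $t>(g-1)(m-s)$, and optimal among broadcast codes for the other values of $t$. Their converses assume that all $\binom ms$ receivers are present.

In this work, we ask how much of the overhead in (1) can be forced by $n$ of these receivers.

- Any $n$ receivers can be served with overhead $O(\sqrt n)$. For $n$ above a constant multiple of $m-s$, we determine the worst-case overhead up to constant factors, uniformly in $m,s,g,t$ (Theorems 1 and 2).
- If $t$ is at distance at least $32s$ from every multiple of $m-s$, we determine within a factor $2^{O(s)}$ how many receivers force (1) exactly (Theorem 3). For fixed $s$, this number can be linear in $m$. The condition $t>(g-1)(m-s)$ is not needed.
- Broadcast codes attain the worst-case order. On individual families, however, they can lose an additive $\Theta(\sqrt n)$, which is the most possible (Theorem 4).

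Our scheme applies the discrepancy methods of Spencer [8] and Lovász et al. [9]. Lower bounds for related rounding problems appear in [10], [11], but bounds of that kind constrain only broadcast codes. To reach all codes, we glue the decoding choices of the receivers into one set of messages, in the spirit of agreement testing [12].

Section II states the problem, Section III collects the tools, and Section IV gives the results. The longer proofs are in the appendix.

## II. Problem Formulation

The problem has the following components.

- A server has $mg$ independent uniform messages in $\mathbb F^L$, divided into $m$ groups of size $g$. The groups are indexed by $[m]=\{1,\dots,m\}$.
- A receiver is an $s$-subset $A\subseteq[m]$, where $1\le s<m$. It holds the set $\mathcal M_A$ of all messages in these groups. It lacks the $k=m-s$ groups in $\bar A=[m]\setminus A$. The receivers form a non-empty family $\mathfrak R$.
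- A code maps the messages to $\ell$ symbols of $\mathbb F$ and has rate $\ell/L$. From these symbols and $\mathcal M_A$, each receiver $A$ must recover, without error, a fixed set $\mathcal D(A)$ of $t$ messages outside $\mathcal M_A$. Here $1\le t\le gk$.

Let $R^*(\mathfrak R)$ be the infimum of the rate over all $L$, all decoding choices $\mathcal D$, and all codes. The problem of [7] is the case where $\mathfrak R$ contains every $s$-subset. For given $m,s,g,t$, we study
$$E(n)=\max_{|\mathfrak R|\le n}R^*(\mathfrak R)-t.$$
As in [7], a code is a *broadcast code* if each message delivered to some receiver is decoded by all receivers that lack it. The scheme attaining (1) is a broadcast code.

If $k$ divides $t$, then (1) gives overhead zero. We therefore assume throughout that
$$t=qk+r,\qquad 1\le r<k,$$
so that $g\ge q+1$. Put
$$j=k-r,\qquad \delta=\min\{r,j\},\qquad \kappa=\max\{1,k/s\},\qquad v=\delta/\kappa .$$
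The overhead of (1) is $\min\{s,j\}$, and $\delta$ is the distance from $t$ to the nearest multiple of $k$.

Logarithms are to base 2, and all implied constants are absolute. Define
$$\phi_n(x)=\sqrt{x\log(2+n/x)},\qquad \psi_n(x)=\min\{x,\phi_n(x)\},$$
with value zero at $x=0$. Both are non-decreasing in $x$ and $n$. Multiplying $x$ or $n$ by $\theta\ge1$ multiplies $\phi_n(x)$ by at most $\sqrt\theta$.

For $n\ge2k$, let $p$ be the largest integer satisfying
$$p\le\min\{s,j\},\qquad \delta\,\Lambda(p)^p\le n,\qquad\text{where }\Lambda(x)=2+\min\{\kappa,x/v\}.\tag{2}$$
Since $\delta\Lambda(1)\le2\delta+\kappa\le2k$, we have $p\ge1$.

## III. Required Combinatorial Notions and Tools

For a vector $a$ indexed by groups, write $a(S)=\sum_{i\in S}a_i$. The *profile* of a set $U$ of messages is the vector whose $i$th entry counts the messages of $U$ in group $i$.

A *chain* is a sequence of distinct messages $x_1,\dots,x_z$ such that, for each $i$, some receiver $A$ has $x_i\in\mathcal D(A)$ and holds none of $x_i,\dots,x_z$. Every subsequence of a chain is a chain. We use the maximum acyclic induced subgraph bound [1] in the following form.

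**Lemma 1.** *Suppose a code has rate less than $t+e+1$, where $e\ge0$ is an integer. For each receiver $B$, every chain avoiding $\mathcal M_B\cup\mathcal D(B)$ has length at most $e$. In particular, for all receivers $A,B$,*
$$|\mathcal D(A)\setminus(\mathcal M_B\cup\mathcal D(B))|\le e.\tag{3}$$

*Proof.* If the messages outside a chain are fixed, the codeword determines the messages of the chain one after another. Hence the rate is at least the length of any chain. Placing $\mathcal D(B)$ in front of the given chain produces a chain with $t$ more messages, which proves the first claim. Any ordering of a subset of $\mathcal D(A)$ is a chain, which gives (3). ∎

**Lemma 2.** *(a) A broadcast code of overhead at most $e$ exists if and only if some $a\in\{0,\dots,g\}^m$ satisfies $t\le a(\bar A)\le t+e$ for all $A\in\mathfrak R$.*

*(b) Such a code exists if some set $W$ of $\delta+e$ groups satisfies $|W\cap A|\le e$ for all $A\in\mathfrak R$.*

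*Proof.* (a) Given the code, let $a$ be the profile of $\bigcup_A\mathcal D(A)$. Receiver $A$ decodes $a(\bar A)\ge t$ of these messages, so the rate is at least $a(\bar A)$.

Conversely, choose a set with profile $a$, and identify $\mathbb F^L$ with a field of at least $mg$ elements. Send $\max_Aa(\bar A)$ Vandermonde combinations of the chosen messages. With this MDS code, each receiver solves for all chosen messages that it lacks.

(b) If $\delta=r$, use $a=q+\mathbf 1_W$. Otherwise use $a=q+1-\mathbf 1_{W'}$ for a $j$-subset $W'\subseteq W$. ∎

**Lemma 3.** *Let $S_1,\dots,S_n\subseteq[m]$, $x\in[0,1]^m$ and $w\ge\log(2+n)$, with $x(S_i)\le w$ for all $i$. Then some $y\in\{0,1\}^m$ satisfies $|y([m])-x([m])|\le2$ and*
$$|y(S_i)-x(S_i)|=O(\min\{\sqrt n,\phi_n(w)\})\quad\text{for all }i.$$

*Proof.* The appendix derives this from partial coloring [8] and digit-by-digit rounding [9]. ∎

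## IV. New Results

We first give the achievability result. Like the scheme of [7], it conveys $q$ or $q+1$ messages from each group. The gain comes from choosing which groups convey the extra message.

**Theorem 1.** *Every family of at most $n$ receivers has a broadcast code of overhead*

*(a) $O\big(\min\{\sqrt n,\ \phi_n(v)+\log(2+n)\}\big)$;*

*(b) $O(p+\psi_n(v))$, provided that $n\ge2k$.*

*Proof.* Write $\lambda=\log(2+n)$.

(a) Put $w_0=\max\{v,\lambda\}$ and $\Delta_0=\min\{\sqrt n,\phi_n(w_0)\}$, so that $1\le\Delta_0\le w_0$. Let $\Delta=C\Delta_0$ for a large constant $C$. Since $\phi_n(w_0)\le\phi_n(v)+\lambda$, overhead $2\Delta$ suffices. If $\Delta\ge j$, use (1).

Otherwise, let $\rho=(r+\Delta)/k$ if $\delta=r$, and $\rho=(j-\Delta)/k$ if not. Apply Lemma 3 to the constant vector $\rho$, using the sets $A$ if $s\le k$ and the sets $\bar A$ if $s>k$. These sets have size $k/\kappa$, so their sums are at most $v+\Delta\le(1+C)w_0$. We obtain $y$ with
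$$|y(\bar A)-\rho k|=O(\sqrt{1+C}\,\Delta_0),$$
and this is at most $\Delta$ for large $C$. Take $a=q+y$ if $\delta=r$, and $a=q+1-y$ if not. Then $t\le a(\bar A)\le t+2\Delta$, and Lemma 2(a) applies.

(b) Note that $\log(2+n/\lambda)=\Omega(\lambda)$. If $v\ge\lambda$, then $\psi_n(v)=\phi_n(v)=\Omega(\lambda)$, and (a) suffices. So let $v<\lambda$. Then $\psi_n(v)=\Omega(v)$, and we need overhead $O(p+v)$. If $p=\min\{s,j\}$, use (1). Otherwise,
$$\delta\,\Lambda(p+1)^{p+1}>n.\tag{4}$$
If $\kappa\le200$, then (4) gives $202^{p+1}>n/(200\lambda)$. Thus $\lambda=O(p)$, and (a) suffices again.

Now let $\kappa>200$. Put $e=\max\{2p+2,\lceil200v\rceil\}$ and $\theta=\min\{\kappa,e/v\}\ge200$. If $e>s/2$, use (1). Otherwise choose $2(\delta+e)\le m$ groups uniformly at random. The expected number of $e$-subsets of the chosen set that lie in some receiver is at most
$$n\binom se\Big(\frac{2(\delta+e)}m\Big)^e\le n\Big(\frac{6v}e+\frac6\kappa\Big)^e\le n\Big(\frac{12}\theta\Big)^e\le n\Lambda(e)^{-e/2}<\delta,$$
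where the last step uses (4). Fix an outcome with fewer than $\delta$ such subsets, and delete one group from each. Any $\delta+e$ of the remaining groups satisfy Lemma 2(b). ∎

The converses need three ancillary results. The first extracts a single profile from an arbitrary code. The other two supply small families of receivers that constrain this profile.

Call $\mathfrak R$ *balanced* if it contains two disjoint receivers and has a probability distribution under which each group is held with probability $s/m$. This forces $s\le k$. When $s\le k$, every family containing the $m$ cyclic intervals of length $s$ is balanced.

**Lemma 4.** *Let a code for a balanced family have rate less than $t+e+1$, where $e\ge0$ is an integer. Let $B_1,B_2$ be any two disjoint receivers, and let $a$ be the profile of $U=\mathcal D(B_1)\cup\mathcal D(B_2)$. For every receiver $A$:*

- **P1** $\ |\mathcal D(A)\setminus U|\le2e$;
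- **P2** $\ \big||U|-tm/k\big|\le4e$;
- **P3** $\ |a(A)-ts/k|\le6e$.

*Proof.* Each message in $\mathcal D(A)\setminus U$ lies outside $\mathcal M_{B_i}\cup\mathcal D(B_i)$ for some $i$, so (3) gives P1. Exchanging the roles in (3) gives $|U\setminus(\mathcal M_A\cup\mathcal D(A))|\le2e$. Together these imply $|a(\bar A)-t|\le2e$. Averaging over $A$ yields $\big||U|k/m-t\big|\le2e$, and P2 follows from $m\le2k$. Finally, $a(A)=|U|-a(\bar A)$ gives P3. ∎

**Lemma 5.** *Let $|V|=2s$ and $N\ge s$. There is a non-empty family $\mathfrak W(V,N)$ of $O(N)$ $s$-subsets of $V$ such that every $a\in\mathbb Z^V$, with an integer median $\mu$, satisfies*
$$\max_{A\in\mathfrak W(V,N)}a(A)-\min_{A\in\mathfrak W(V,N)}a(A)=\Omega\Big(\psi_N\Big(\sum_{i\in V}|a_i-\mu|\Big)\Big).$$

*Proof.* An anti-concentration estimate handles one vector, and $\varepsilon$-nets handle all vectors at once. The details are in the appendix. ∎

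**Lemma 6.** *Let $M\ge2s$, and let $d$ be an integer with $1\le d\le s/8$. Any $M$-set has a family of $(M/s)^{O(d)}\log(2s)$ $s$-subsets with the following property. For all disjoint subsets $I,J$ with $|I|\le d$ and $|J|\le dM/s$, some member contains $I$ and avoids $J$.*

*Proof.* This is the usual random construction of a cover-free family. Since $|I|+|J|\le M/4$, a random $s$-subset works for a given pair with probability at least
$$\Big(\frac s{2M}\Big)^d\Big(1-\frac{4s}{3M}\Big)^{dM/s}\ge\Big(\frac s{41M}\Big)^d.$$
There are at most $(M+1)^{2dM/s}$ pairs. By the union bound, $O\big((41M/s)^d\,d\,(M/s)\log M\big)$ independent samples suffice. This has the stated form because $M/s\ge2$. ∎

We can now state the converse results.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $m,s,g,t$ with $k\nmid t$ and all $n\ge C_0k$,*
$$E(n)=\Theta\Big(p+\min\big\{v,\sqrt{v\log(2+n/v)}\big\}\Big).$$

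*Proof.* The upper bound is Theorem 1(b). Lemmas 4 and 5 give the second term of the lower bound. For the first term, Lemma 6 forces the profile to exceed $q$ in very few groups. The receivers holding all of these groups must decode messages outside $U$, and such messages yield a long chain. The full argument is in the appendix. ∎

**Corollary 1.** *There is an absolute constant $C_1$ for which the following hold.*

*(a) If $s\ge m/2$, $k\nmid t$ and $n\ge C_0k$, then*
$$E(n)=\Theta\big(\min\{j,\ \sqrt{\delta\log(n/\delta)}+\log(n/\delta)\}\big).$$

*(b) If $n\ge C_1t$, the worst-case optimal rate of PICOD($t$), over problems with at most $n$ receivers whose side-information sets have equal size, is*
$$t+\Theta\big(\sqrt{t\log(n/t)}+\log n\big).$$

*(c) If $n\ge C_1$, the supremum of $E(n)$ over $m,s,g,t$ is $\Theta(\sqrt n)$.*

*Proof.* In (a), we have $v=\delta$ and $2\le\Lambda\le3$, so $p=\Theta(\min\{j,\log(n/\delta)\})$. The formula follows by considering $\log(n/\delta)\le\delta$ and $\log(n/\delta)>\delta$ separately.

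The upper bounds in (b) and (c) follow from Theorem 1(a) and $v\le t$. For the lower bound in (b), apply (a) with $g=1$ and $s=k=2\max\{t,\lceil\log n\rceil\}$, and use $\log t=O(\sqrt t)$. For (c), take $t=\lfloor n/C_1\rfloor$ in (b). ∎

The next result concerns the exact rate.

**Theorem 3.** *Let $\delta\ge32s$, so that (1) equals $s+t$. Then some family has $R^*(\mathfrak R)=s+t$, and the least size $n^*$ of such a family satisfies*
$$\frac\delta3\Big(\frac{2m}{3\delta}\Big)^s<n^*\le\delta\Big(\frac{350m}\delta\Big)^s.$$

*Proof.* Smaller families admit the code of Lemma 2(b). The upper bound uses Turán's construction, a disjoint union of complete families. Both parts are proved in the appendix. ∎

For example, fix $s$ and let $k/3\le r\le2k/3$. For large $m$, the rate $s+t$ is forced by $O(m)$ receivers, with a constant depending on $s$, and this order is optimal. This holds for every $g$ with $t\le gk$.

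Finally, we show that broadcast codes can be far from optimal on a family that is not balanced. By Theorem 1(a), the order of the gap below cannot be increased.

**Theorem 4.** *Let $\beta\ge1$ and $g>q\ge0$ be integers, and put $m=\beta^2+3\beta$, $k=2\beta$ and $t=(2q+1)\beta$. There is a family of $O(\beta)$ receivers with $R^*(\mathfrak R)\le t+1$ for which every broadcast code has rate $t+\Omega(\sqrt\beta)$.*

*Proof.* Divide the groups into a set $V$ of size $2\beta$, a set $Q$ of size $\beta$, and a $\beta\times\beta$ grid $\Gamma$. Let $\mathfrak W=\mathfrak W(V,\beta)$ be the family of $\beta$-subsets from Lemma 5, and fix $F_0\in\mathfrak W$. The sets lacked by the receivers are:

- $F\cup Q$, for each $F\in\mathfrak W$;
- a row of $\Gamma$ together with $Q$;
- a column of $\Gamma$ together with $F_0$.

First deliver $q$ messages per group by an MDS code of rate $qk$. Then take one further message from each group of $V\cup\Gamma$, and form $3\beta$ symbols: the $2\beta$ messages from $V$ and the $\beta$ column sums. Send $\beta+1$ Vandermonde combinations of these symbols. (Applying an MDS code to sums of color classes is an idea of [4].)

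Each receiver lacks at most $\beta+1$ symbols and recovers them all. Receivers of the first and third kinds gain $\beta$ messages from $V$. Those of the second kind gain one message from each column. Hence $R^*(\mathfrak R)\le t+1$.

Now take a broadcast code of overhead $e$, with $a$ as in Lemma 2(a). Averaging over rows and over columns shows that the three numbers
$$a(\Gamma)/\beta+a(Q),\qquad a(\Gamma)/\beta+a(F_0),\qquad a(F_0)+a(Q)$$
lie in $[t,t+e]$. Thus $|a(F_0)-(q+\tfrac12)\beta|\le e$, and so $\sum_{i\in V}|a_i-\mu|\ge\beta/2-e$ for every integer $\mu$. The values $a(F)$, $F\in\mathfrak W$, differ by at most $e$. By Lemma 5, either $e\ge\beta/4$ or $e=\Omega(\psi_\beta(\beta/4))$. In both cases $e=\Omega(\sqrt\beta)$. ∎

**Remark 1.** We do not determine the leading constants in Theorem 2, the order of $E(n)$ for given parameters when $n<C_0k$, or the analogue of Theorem 3 for $\delta<32s$.

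# Appendix

The published results T1–T3 used below are stated at the end.

## Proof of Lemma 3

We first prove a coloring claim.

*If $|Y|\le n+1$ and $|S_i\cap Y|\le z$ for all $i$, where $z\ge1$, then some $\chi\in\{\pm1\}^Y$ has $|\chi(Y)|\le1$ and $|\chi(S_i\cap Y)|=O(\phi_n(z))$ for all $i$.*

Pair the points of $Y$, color any leftover point arbitrarily, and require opposite colors within each pair. It remains to sign the $M\le n$ columns of an $n$-row matrix $H$ with entries in $\{0,\pm1\}$ and at most $z$ nonzero entries per row. If $M\le8z$, T1 suffices.

Otherwise, put $\alpha=C\sqrt{\log(2+n/z)}$. For a uniform $\xi\in\{\pm1\}^M$, let $Z_i$ be the integer nearest to $(H\xi)_i/(2\alpha\sqrt z)$. Hoeffding's inequality gives
$$\Pr(|Z_i|\ge l)\le2\exp\big(-(2l-1)^2\alpha^2/2\big),\qquad l=1,2,\dots$$
Hence $Z_i$ has entropy $O(\exp(-\alpha^2/4))$. For large $C$, the vector $(Z_1,\dots,Z_n)$ has entropy at most $z^2/(2n)\le z^2/(2M)$ nats. It is therefore constant on a set of at least $2^M\exp(-z^2/(2M))$ sign vectors.

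A Hamming ball of radius $\lfloor M/2-z\rfloor$ has at most $2^M\exp(-2z^2/M)$ points. By T2, two of these sign vectors differ in more than $M-2z-2$ positions. Half their difference signs all but at most $4z$ columns, with row sums at most $\alpha\sqrt z$ in absolute value. Signing the remaining columns by T1 proves the claim.

To prove the lemma, move $x$ to a vertex of the polytope of vectors in $[0,1]^m$ having the same sums on $S_1,\dots,S_n$ and $[m]$. At most $n+1$ coordinates are now fractional. Round these down to finitely many binary digits, changing their total by at most one.

Remove the digits from last to first. At digit $l\ge1$, let $Y$ be the set of coordinates that are odd multiples of $2^{-l}$, and add $2^{-l}\chi$ on $Y$, with $\chi$ from the claim. The vector stays in $[0,1]^m$, and integral coordinates never move.

Fix a large constant $\theta$. While all set sums are at most $\theta w$, we may take $z=\min\{n+1,2^l\theta w\}$. The step then changes each set sum by
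$$O\big(\min\{2^{-l}\sqrt n,\ 2^{-l/2}\sqrt\theta\,\phi_n(w)\}\big).$$
These bounds add up to $O(\sqrt\theta\,\phi_n(w))$. Since $\phi_n(w)\le w$, this is at most $(\theta-1)w$ for large $\theta$. By induction, the set sums never exceed $\theta w$. Summing over $l$ gives the stated error. The total over $[m]$ changes by at most $1+\sum_l2^{-l}\le2$. ∎

## Proof of Lemma 5

Put $b=a-\mu$ and $x=\sum_i|b_i|$, and assume $x>0$. Let $u<4s$ be the power of two for which the support of $b$ has size in $(u/2,u]$. Put $l=\lceil\frac1{40}\log(2+N/u)\rceil$. We claim that a uniform $s$-subset $A\subseteq V$ satisfies
$$b(A)-b(V\setminus A)\ge\frac x8\min\{1,\sqrt{l/u}\}\tag{5}$$
with probability at least $\varepsilon=24^{-l}/3$.

Generate $A$ by choosing a uniform perfect matching of $V$, and then one point of each pair by independent fair coins. Let $Z$ be the sum of $|b_i-b_{i'}|$ over the pairs. Then $Z\le x$. Zero is a median of $b$, so $\sum_i|b_i-b_{i'}|\ge x$ for each $i'$. This gives $\mathbb EZ\ge x/2$, and hence $\Pr(Z\ge x/4)\ge1/3$.

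Fix a matching with $Z\ge x/4$. At most $u$ pairs have a nonzero difference. Divide them into at most $l$ batches of size at most $\lceil u/l\rceil$.

If a batch has vector of differences $z$, its random signed sum has second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$. By symmetry and the Paley–Zygmund inequality, the sum is at least $\|z\|_2/\sqrt2$ with probability at least $1/24$. When this happens in all batches, the Cauchy–Schwarz inequality shows that the total is at least $Z/\sqrt{2\lceil u/l\rceil}$. This implies (5) and proves the claim.

For fixed $u$, each event (5) is a halfspace in the $\pm1$ indicator vector of $A$, with at most $u$ nonzero coefficients. These halfspaces have VC dimension $O(u\log(2+s/u))$. This is immediate for $u\ge2s$. For $u<2s$, Sauer's lemma shows that shattering $D>u$ points requires
$$2^D\le\binom{2s}u\Big(\frac{3D}{u+1}\Big)^{u+1},$$
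which gives the same bound.

Since $\varepsilon^{-2}=O((2+N/u)^{1/4})$, T3 supplies $O(\sqrt{uN})$ sets that meet all the events (5) for this $u$. Let $\mathfrak W(V,N)$ consist of these sets and their complements in $V$, over all $u$. Its size is $O(\sqrt{sN})=O(N)$. Finally, $b$ is integral, so $u<2x$. The right side of (5) is therefore $\Omega(\psi_N(x))$. ∎

## Proof of Theorem 2

We may assume $s\le k$. If $s>k$, construct a family with parameters $(m,s)=(2k,k)$, and give $s-k$ further groups to every receiver. Fixing the messages of those groups shows that the lower bound is retained, and $v$ and $p$ are unchanged. From now on, $\kappa=k/s$ and $v=\delta s/k$.

For each family constructed below, put $e=\lfloor R^*(\mathfrak R)\rfloor-t$. Fix a code of rate less than $t+e+1$, and take $U$ and $a$ from Lemma 4.

**Step 1: $E(n)=\Omega(\psi_n(v))$.** Take the cyclic intervals together with $\mathfrak W(V,N)$, for one $2s$-set $V$ and $N=\lfloor cn\rfloor$. For a small constant $c$ and large $C_0$, we have $N\ge s$ and at most $n$ receivers.

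Let $\mu$ be an integer median of $a$ on $V$. By P3, any $A\in\mathfrak W(V,N)$ gives
$$\sum_{i\in V}|a_i-\mu|\ge|a(A)-\mu s|\ge s|t/k-\mu|-6e\ge v-6e.$$
Also by P3, the values $a(A)$ differ by at most $12e$. Thus either $e\ge v/12$, or Lemma 5 gives $e=\Omega(\psi_N(v/2))$. In both cases $e=\Omega(\psi_n(v))$. As $e$ is an integer, this also shows that $E(n)\ge1$.

It remains to prove $E(n)=\Omega(p)$. Let $d=\lfloor c_1p\rfloor$ for a small constant $c_1\le1/8$, fixed in Step 2. From $2^p\le n/\delta\le n/v$ we get $\psi_n(v)\ge\min\{v,\sqrt{vp}\}$. Step 1 therefore suffices if $p$ is bounded by a constant or if $v>d/4$. We assume that $p$ is large and $v\le d/4$.

**Step 2: The family.** Take the following receivers.

- The $m$ cyclic intervals of length $s$.
- Cover $[m]$ by $\lceil m/(2s)\rceil$ intervals of length $2s$, called *windows*, which are disjoint except for the last. On each window $V$, take $\mathfrak W(V,N)$ with $N=\max\{s,2^d\}$.
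- Partition $[m]$ into $h=\max\{1,\lfloor\delta/(2d)\rfloor\}$ intervals, called *clusters*, whose sizes differ by at most one. On each cluster, take the family of Lemma 6.

The first two parts have $O(m+\kappa2^d)$ members. By (2), $n\ge\delta\Lambda(p)2^{p-1}\ge\kappa2^{p-1}$. These parts therefore have at most $n/2$ members when $C_0$ and $p$ are large.

Each cluster has size $M\ge2s$. This is clear if $h=1$, and otherwise $m/h\ge2dm/\delta\ge2ds/v\ge8s$. Moreover,
$$M/s\le4\kappa/h\le\min\{4\kappa,16d/v\}\le\Lambda(p)^5.$$
For small $c_1$, the third part thus has at most
$$h\,\Lambda(p)^{O(d)}\log(2s)\le\delta\,(n/\delta)^{1/2}\log(2s)$$
members. Here $s=vk/\delta\le pn/\delta\le(n/\delta)^2$, and $n/\delta\ge2^p$ is large. So the third part also has at most $n/2$ members.

Suppose that $e\le c_2d$ for a sufficiently small absolute constant $c_2$. We derive a contradiction.

**Step 3: Few groups have $a_i>q$.** Since $N\ge2^d$, we have $\psi_N(x)\ge\min\{x,d\}/2$. By P3 and Lemma 5, each window $V$ has an integer $\mu_V$ with
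$$\sum_{i\in V}|a_i-\mu_V|=O(e).\tag{6}$$
Applying P3 to a receiver inside $V$ gives $s|\mu_V-t/k|=O(e)$, which is less than $s/2$. Thus every $\mu_V$ is the unique integer nearest to $t/k$.

Put $b=a-q$ if $\delta=r$, and $b=q+1-a$ otherwise. By P2 and P3,
$$b([m])\ge\delta-4e,\qquad b(A)\le v+6e<d/2\quad\text{for all }A\in\mathfrak R.\tag{7}$$
A cluster of size $M$ meets $O(M/s)$ windows. By (6), it has at most $dM/s$ groups with $b_i\ne0$.

The positive entries of $b$ in a cluster sum to less than $d/2$. Otherwise, at most $d$ of them sum to at least $d/2$. Lemma 6 then gives a receiver in the cluster that contains these groups and avoids the negative entries, contrary to (7).

It follows that $\delta-4e<hd/2$. If $\delta\ge2d$, the right side is at most $\delta/4$, which is impossible for small $c_2$. Hence $\delta<2d<p\le j$, so $h=1$ and $\delta=r$. We have shown the following.

- **F1** The set $I_0=\{i:a_i>q\}$ has fewer than $d/2$ elements.
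- **F2** For all disjoint $I,J\subseteq[m]$ of size at most $d$, some receiver contains $I$ and avoids $J$.

**Step 4: Messages outside $U$.** This step takes the place of the combinatorial lemma of [6], which is used in [6], [7] with all receivers present.

Call a receiver $A$ *short* if $A\supseteq I_0$. It then has $a(\bar A)\le qk<t$, so there is a message $x_A\in\mathcal D(A)\setminus U$. Let $\gamma(A)\in\bar A$ be the group of $x_A$.

Call $Z\subseteq[m]\setminus I_0$ *blocked* if no short receiver $A$ has $\gamma(A)\in Z\subseteq\bar A$. A union of blocked sets is blocked. Let $X\subseteq[m]\setminus I_0$ be maximal among sets with no non-empty blocked subset.

We claim that $|X|\le3e$. If not, take $X_0\subseteq X$ of size $3e+1\le d$. As $X_0$ is not blocked, some short receiver $A_1$ avoids it and has $\gamma(A_1)\in X_0$. Remove $\gamma(A_1)$ and repeat. This gives a chain $x_{A_1},x_{A_2},\dots$ of $3e+1$ messages outside $U$, all in the groups of $X_0$. By F2, some receiver $B$ avoids $X_0$. By P1, at most $2e$ messages of the chain lie in $\mathcal D(B)$. The remaining messages contradict Lemma 1, which proves the claim.

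By maximality, each $y\notin X\cup I_0$ lies in a blocked set $Z_y\subseteq X\cup\{y\}$. Put $X'=X\cap\bigcup_yZ_y$. Choose a set $Y$ of at most $|X'|$ such indices $y$ whose sets $Z_y$ cover $X'$.

By F1, F2 and $|X|\le3e$, some receiver $A$ contains $I_0\cup(X\setminus X')$ and avoids $X'\cup Y$. For this receiver,
$$\bar A=\bigcup_{y\in\bar A\setminus X}Z_y,$$
so $\bar A$ is blocked. But $A$ is short and $\gamma(A)\in\bar A$, a contradiction.

Therefore $e>c_2d$, and $E(n)=\Omega(p)$. Together with Step 1 and Theorem 1(b), this proves the theorem. ∎

## Proof of Theorem 3

**Lower bound on $n^*$.** Suppose $|\mathfrak R|\le(\delta/3)(2m/(3\delta))^s$. A random set of $\lfloor3\delta/2\rfloor$ groups contains at most $\delta/3$ receivers on average. Fix an outcome with at most this many, and delete one group from each. At least $\delta+s-1$ groups remain, and they contain no receiver. Lemma 2(b) gives overhead at most $s-1$.

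**Upper bound on $n^*$.** Partition $[m]$ into $h=\lfloor\delta/(32s)\rfloor$ clusters whose sizes differ by at most one. These sizes lie between $64s$ and $128sm/\delta$. Let $\mathfrak R$ consist of all $s$-subsets of each cluster. Then $|\mathfrak R|\le\delta(350m/\delta)^s$. The family is balanced: choose a cluster with probability proportional to its size, and then a uniform receiver in it.

Suppose a code has rate less than $t+s$, and put $e=s-1$. We use two facts.

- **F3** If a list of at least $s$ integers has sum at least $s$, then so do its $s$ largest entries. Indeed, either these are all positive, or all the others are non-positive.
- **F4** Each receiver $B$ has a set $X_B$ of at most $e$ messages such that every receiver $A$ holding none of them satisfies $\mathcal D(A)\subseteq\mathcal M_B\cup\mathcal D(B)\cup X_B$.

For F4, let $X_B$ be a longest chain avoiding $\mathcal M_B\cup\mathcal D(B)$. Lemma 1 bounds its size, and a message violating the inclusion could be placed in front of it.

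Take disjoint receivers $B_1,B_2$, and let $a^+$ be the profile of
$$U^+=\mathcal D(B_1)\cup\mathcal D(B_2)\cup X_{B_1}\cup X_{B_2}.$$
By P3,
$$a^+(A)\le ts/k+8e<(q+9)s\quad\text{for all }A\in\mathfrak R.\tag{8}$$
By P2, $\sum_i(q+1-a_i^+)\ge jm/k-6e\ge sh$. Some cluster contributes at least $s$ to this sum. By F3, it contains a receiver $B_3$ with $a^+(B_3)\le qs$.

In each cluster, mark exactly $3s$ groups, including those that meet $X_{B_1}\cup X_{B_2}\cup X_{B_3}$. Call a receiver *clean* if it holds no marked group. Let $U'$ be the union of $\mathcal D(A)$ over clean receivers, and let $a'$ be its profile.

No message is held by both $B_1$ and $B_2$, so F4 gives $U'\subseteq U^+$. Applying F4 to $B_3$ gives
$$|U'|\le a'(B_3)+t+e\le qs+t+s-1.$$
A clean receiver $A$ lacks at least $t$ messages of $U'$, and hence $a'(A)\le qs+s-1$.

By F3, the numbers $a_i'-q$ therefore sum to at most $s-1$ over the unmarked groups of each cluster. The marked groups of a cluster split into three receivers, so by (8) they contribute less than $27s$. Thus
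$$|U'|-qm<28sh.$$
On the other hand, P2 applied to two disjoint clean receivers gives
$$|U'|-qm\ge rm/k-4e>\delta-4s\ge28sh.$$
This contradiction shows that $R^*(\mathfrak R)\ge s+t$. Equality follows from (1). ∎

## Technical Results

The following known results are used without proof.

**T1 (Spencer [8]).** If $H$ is an $n\times M$ matrix with entries in $\{0,\pm1\}$ and $1\le M\le n$, then some $\xi\in\{\pm1\}^M$ has $\|H\xi\|_\infty=O(\sqrt{M\log(2n/M)})$.

**T2 (Kleitman [13]).** Let $\rho$ be an integer with $0\le2\rho<M$. A subset of $\{\pm1\}^M$ of Hamming diameter at most $2\rho$ has at most $\sum_{i\le\rho}\binom Mi$ elements.

**T3 (a weak form of the $\varepsilon$-net theorem [14]).** Let a class of events in a finite uniform probability space have VC dimension at most $D$, where $D\ge1$, and let $0<\varepsilon<1$. Some set of $O(D/\varepsilon^2)$ points meets every event of the class that has probability at least $\varepsilon$.
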